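# No Date Can Be Skipped: Lower Bounds for Dynamic Belief Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Over $T$ interim dates, an expert learns privately about an outcome with $n$ possible values. Chambers and Lambert elicit his initial belief about this process by questioning him at every date. Can a lighter protocol do nearly as well? In the worst case it cannot. Normalize payoffs to $[0,1]$. For every $T\ge1$ and $n\ge2$, we construct two experts whose belief trees coincide once any one interim date is deleted, although mistaking either for the other costs a decision maker at least $\max\{10^{-6},1-16/\sqrt n\}$. For $n\ge4$, no two experts with a common prior can be separated by more than $1-1/\sqrt n$. In every protocol, our experts' average incentive to identify themselves is at most the probability that they are consulted at all dates. For large $n$, we also determine how long the reports must be to preserve incentives up to a fixed error: a tower of exponentials whose height is the number of remaining reports.

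**Keywords:** Belief elicitation; Higher-order beliefs; Spot checks; Communication lower bounds.

## 1 Introduction

An expert who expects to learn has beliefs about his future beliefs, beliefs about those, and so on. Chambers and Lambert (2021), henceforth CL, show that this entire hierarchy can be elicited with strict incentives from one public outcome. (We follow the numbering of their April 2017 version.) Their protocols are demanding. The expert reports at every date, each report is a complete belief tree, and the payoff depends jointly on all the reports.

One might hope that little is lost by asking for less. The elicitor could consult the expert on a few random dates, accept brief reports, or add up scores that each use only some of the reports. Such a protocol might miss beliefs of very high order. But there is only a bounded amount to learn about a finite outcome, so one might expect these beliefs to have little value.

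We show that this hope is false, by a margin that does not shrink with the horizon. Call two experts *twins* if their belief trees become identical whenever any one interim date is deleted. Twins agree on the value of every decision problem that leaves some interim date free of decisions. Throughout, payoffs lie in $[0,1]$, there are $T$ interim dates, and the outcome has $n$ values.

Theorem 1 constructs, for every $T$, twins and a choice between two projects on which they disagree sharply. Each loses at least $\max\{10^{-6},1-16/\sqrt n\}$ by taking the other's project. For $n\ge4$, no two experts with a common prior can both lose more than $1-1/\sqrt n$. Beliefs of the very highest order can therefore carry almost all the value of information, and the shortfall from one has exact order $n^{-1/2}$.

Theorem 2 turns these twins into a lower bound for protocols. The elicitor may know both information structures, use arbitrary messages, and choose when to consult adaptively and at random. The average incentive she provides is still at most the probability that she consults at every date. In addition, a direct protocol that is truthful after every history leaves the twins exactly indifferent if its payoff is a sum of terms that each omit a report or the outcome.

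Theorem 3 concerns brief reports. Fix a tolerance $\varepsilon$ and let $n$ be large enough. For a second pair of twins, one brief report, even at a date of the expert's choosing, destroys all but $\varepsilon$ of the incentive. Here "brief" means shorter than a tower of exponentials whose height is the number of reports still to come. A tower of the same height suffices for every pair of experts.

Theorem 4 asks what can be said in general about the value of a set of consultation dates. If the finite outcome set is unrestricted, monotonicity is the only restriction, up to an arbitrarily small error.

Section 2 gives an example. Section 3 presents the model and Theorems 1–3, and Section 4 presents Theorem 4. The proofs are in the Appendix.

### Related Literature

CL identify several limits of simple protocols. They observe that options on options do not suffice with two interim dates. They also show, with one interim date, that a payoff of the form $\Pi_1(\hat F,\hat p)+\Pi_2(\hat p,x)$ cannot be strategyproof. Theorem 2(ii) extends the latter result to every horizon and every decomposition into terms that omit an argument, and it bounds the resulting damage from below.

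Hoover and Keisler (1984) show that each additional level of nested conditional expectations distinguishes more stochastic processes. Our question is how much the last level can be worth. For optimal stopping it is worth little: Chen and Goldberg (2018) approximate the value within $1/(k+1)$ using $k$ levels, at every horizon. Theorem 1 rules out such a result for general decision problems (Section 3.5).

In games, beliefs of high order are known to matter (Rubinstein, 1989). The closest result is that of Gensbittel, Pęski and Renault (2022), whose two-player information structures agree to arbitrarily high order but stay a fixed distance apart in zero-sum games. We obtain this phenomenon with a single Bayesian agent, with a gap that tends to one at the optimal rate in $n$.

The closest precedent for our construction is due to Tsirelson, and is presented and developed by Ceillier and Leuridan (2012). It is a Markov chain over finite fields whose even terms are independent, although two copies started apart are unlikely to meet under any non-anticipating coupling. Ceillier and Leuridan study filtrations that are non-standard in Vershik's sense but become standard once infinitely many dates are deleted. We need exact agreement after deleting any *single* date. We also need separation by a decision problem about a fixed outcome, which does not follow from an obstruction to coupling.

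Several tools come from cryptography and complexity theory. We hash and add a one-time pad as in Wegman and Carter (1981), shrink the fields from round to round as in Gemmell and Naor (1993), and keep false claims false by random evaluation as in Lund, Fortnow, Karloff and Nisan (1992). The upper bound in Theorem 1 adapts a product argument for random selection (Goldreich, Goldwasser and Linial, 1998). Theorem 4 uses one independent component per set of dates, as in general secret sharing (Ito, Saito and Nishizeki, 1987).

## 2 A Simple Example

All arithmetic in this section is modulo a prime $q\ge3$. The expert has a type $\theta\in\{0,1\}$. Let $r_1,\dots,r_T$ and $u_1,\dots,u_T$ be independent and uniform. At date $t$ the expert observes a polynomial $f_t$, where

$$f_1(y)=r_1+\theta y^2,\qquad f_{t+1}(y)=r_{t+1}+u_t\,y+f_t(u_t)\,y^2 .$$

Each polynomial thus records one random point on the graph of its predecessor and has a fresh constant term. The public outcome is $X=(u_T,f_T(u_T))$.

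Consider the following task. At date 0 the expert announces a type $\hat\theta$. At each date $t$ he announces a polynomial $g_t$, and the announced sequence must be possible for type $\hat\theta$. He is paid 1 if $X$ lies on the graph of $g_T$, and 0 otherwise.

A truthful expert is always paid. If $\hat\theta\ne\theta$, then $g_1\ne f_1$. To return to the truth at date $t+1$, or to be paid when $t=T$, the expert needs $g_t(u_t)=f_t(u_t)$. He announces $g_t$ before he sees $u_t$, and distinct quadratics agree at no more than two points. A liar is therefore paid with probability at most $2T/q$.

Now excuse the expert at one date $t$, and let him supply $g_t$ a date late. He can then choose its constant term so that $g_t(u_t)=f_t(u_t)$, and tell the truth from then on. His lie costs nothing.

A different task would not help. Whatever happened before date $t$, the constant $r_t$ makes $(u_t,f_t(u_t))$ uniform. Everything the expert learns after date $t$ is independent of everything he knew before it, and only a report at date $t$ can tie the two together.

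This example needs $q$ to be much larger than $T$, so its outcome set grows with the horizon. To avoid this, we use larger fields at earlier dates. The liar's chances of escape then form a convergent series, while the outcome set stays fixed.

## 3 Main Results

### 3.1 Model

The dates are $0,1,\dots,T+1$, with $T\ge1$. An outcome $X$, in a set $\mathcal X$ of $n\ge2$ elements, becomes public at date $T+1$. An *expert* is a joint distribution of $X$ and finitely valued signals $Z_1,\dots,Z_T$. He observes $Z_t$ privately at date $t$, has perfect recall, and is risk neutral.

A *schedule* is a set $D=\{t_1<\dots<t_k\}\subseteq\{1,\dots,T\}$. Put $t_0=0$ and $B_{k+1}=X$, and define backward

$$B_i=\operatorname{law}(B_{i+1}\mid Z_1,\dots,Z_{t_i}),\qquad i=k,\dots,0 .$$

We call $B_i$ the belief at date $t_i$, and $B_0$ the expert's *$D$-tree*. The $\emptyset$-tree is his prior on $X$. The tree of the full schedule is the initial report in CL's protocols.

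**Definition 1.** *Two experts are twins if they have the same $D$-tree for every $D\ne\{1,\dots,T\}$.*

As in CL, decision problems are nested menus. A menu of order 0 is a security $S:\mathcal X\to[0,1]$. A menu of order $k$ is a nonempty finite set of menus of order $k-1$. To exercise a menu of order $|D|$ on schedule $D$, the holder replaces his current menu by one of its elements at each date in $D$, and collects the final security.

Let $V_a^D(M)$ be expert $a$'s optimal expected payoff from $M$. By backward induction, it depends only on his $D$-tree. The *gap* between experts $a$ and $b$ is

$$\Gamma_D(a,b)=\sup_{M,M'}\ \tfrac12\Big[V^D_a(M)-V^D_a(M')+V^D_b(M')-V^D_b(M)\Big]. \tag{1}$$

It is the largest average loss from giving each expert the project meant for the other. We omit $D$ when it is the full schedule.

### 3.2 The Value of the Highest Order

Let $\gamma_n=\max\{10^{-6},\,1-16/\sqrt n\}$.

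**Theorem 1.** *Let $T\ge1$ and $n\ge2$.*

*(i) There are twins $a,b$ and menus $M_a,M_b$ of order $T$ such that*

$$V_a(M_a)-V_a(M_b)\ge\gamma_n,\qquad V_b(M_b)-V_b(M_a)\ge\gamma_n .$$

*Each signal takes at most $\max\{n,256\}^2\,T^8$ values.*

*(ii) If $n\ge4$, any two experts with the same prior on $X$ satisfy $\Gamma(a,b)\le1-1/\sqrt n$.*

Suppose a decision maker must choose between $M_a$ and $M_b$ at date 0. If she is wrong about which twin she faces, she loses at least $\gamma_n$, even if she later sees all his signals. The bound does not depend on $T$, and it is positive even for a binary outcome. We have not optimized the constants.

Part (i) refines the example of Section 2. For part (ii), we let the experts exercise their own menus in independent worlds. The product of the values they assign to each other's holdings is a supermartingale, and the two outcomes coincide with probability at least $1/n$. The proof is in Appendix A.2.

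### 3.3 Skipped Dates and Separated Payoffs

We allow a broad class of *protocols*. The elicitor privately draws a random element $\omega$, independent of the signals and the outcome. The expert sends a message $m_0$ at date 0. At each date $t=1,\dots,T$, the elicitor uses $\omega$ and the earlier messages to decide whether to consult him and what to ask. If consulted, he replies with a message $m_t$ after seeing $Z_t$. Otherwise $m_t$ is a blank. His payoff is a function of $(\omega,m_0,\dots,m_T,X)$ with values in $[0,1]$. All spaces are standard Borel, all maps are measurable, and strategies may randomize.

The elicitor prescribes strategies $\sigma_a,\sigma_b$ to two experts, with opening messages $m_a,m_b$. Let $\ell_a$ be $a$'s expected payoff under $\sigma_a$, minus the supremum of his expected payoffs over strategies that open with $m_b$. Define $\ell_b$ symmetrically. The *incentive* is $(\ell_a+\ell_b)/2$. If the prescribed strategies are optimal, both terms are nonnegative.

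A *direct* protocol asks at each date $t=0,\dots,T$ for the expert's current belief $p_t$ on the full schedule, and pays $\Pi(p_0,\dots,p_T,X)$. It is *weakly strategyproof* if truthful reporting is optimal for every current belief, after every history of reports. It is *separated* if $\Pi$ is a finite sum of real functions, each of which omits at least one of the $T+2$ arguments.

**Theorem 2.** *The twins of Theorem 1(i) can be chosen so that the following hold.*

*(i) For every protocol and all prescribed strategies, the incentive is at most $\rho$. Here $\rho$ is the probability of being consulted at all $T$ interim dates under the prescribed strategy, averaged over the twins.*

*(ii) In every separated, weakly strategyproof direct protocol, it is optimal for each twin to report the other's tree at date 0.*

The bound in (i) is tight up to the factor $\gamma_n$. Let the expert choose between $M_a$ and $M_b$. Then, with probability $\rho$, let him exercise his choice, and otherwise dismiss him unpaid. The incentive is at least $\gamma_n\rho$.

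In particular, a protocol that consults the twins at $r$ interim dates on average has incentive at most $r/T$, and the all-or-nothing audit attains $\gamma_n r/T$. Spot checks that always miss some date provide no incentive at all.

The proof of (i) is by impersonation. One twin invents signals for the other until the first skipped date. He then fills in the missing signal so as to join his invented past to his real future. Part (ii) follows from repeated use of the envelope theorem. Both proofs are in Appendix A.3.

### 3.4 Brief Reports

Now let messages be finite binary strings. Silence is the empty string, so an expert who chooses when to be silent may convey information by doing so. Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold for all $T\ge1$.*

*(i) If $n\ge1/c$, there are twins with $\Gamma\ge1-\varepsilon$ for whom every protocol, with any prescribed strategies, has incentive at most $\rho+\varepsilon$. Here $\rho$ is the average probability, under those strategies, that for every $j=0,\dots,T-1$ the expert is consulted at date $T-j$ and sends at least $\exp_j(\lfloor cn\rfloor)$ bits.*

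*(ii) For every $n$ and any two experts, there are a protocol and prescribed strategies with incentive at least $\Gamma-\varepsilon$ that use one bit at date 0 and $\exp_j(n\lceil\log_2(2/\varepsilon)\rceil)$ bits at date $T-j$, for $j=0,\dots,T-1$.*

The two towers have the same height, and their top entries differ by a factor that depends only on $\varepsilon$. The lower bound applies at all dates simultaneously, so unlimited communication at other dates cannot make up for one brief report. This is so although the elicitor wants to learn only one bit, the expert's identity.

The twins in (i) have much larger signal sets than those of Theorem 1. The fresh constant term is replaced by a long random vector. A brief message about this vector says almost nothing about the next signal, and impersonation still works up to a small error. The proof is in Appendix A.4.

### 3.5 Discussion

**Nested Conditional Expectations.** Belief trees do not explicitly record how beliefs at different dates are correlated. Adding this information does not help to separate our twins. Following Hoover and Keisler (1984), put $H^0=X$ and

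$$H^{i+1}=\big(H^i,\ (\operatorname{law}(H^i\mid Z_1,\dots,Z_t))_{t=0}^{T}\big).$$

Lemma 1 shows that $H^{T-1}$ has the same law for both twins. Yet their values for one of $M_a,M_b$ differ by at least $\gamma_n$. Any estimate of decision values based on this law therefore has worst-case error at least $\gamma_n/2$.

**Continuous Time.** The protocol in Section 4 of CL draws a menu with a random number $K$ of deadlines. Let the expert learn which twin he is at time 0, and let $Z_t$ arrive at time $t/(T+1)$. Suppose he reports the other twin's posterior until $Z_1$ arrives, and the truth afterward. If $K\le T$, every choice made for him during the lie compares submenus with fewer than $T$ deadlines, and twins value these equally. The lie thus costs him at most $\mathbf P(K>T)$, which tends to zero as $T$ grows. It still costs a decision maker $\gamma_n$.

**The Role of the Assumptions.** Privacy is essential, since $Z_1$ reveals the twin's identity. Directness is essential in Theorem 2(ii), but not in the other lower bounds. If each message may repeat the earlier ones, inconsistent repetitions can be fined pair by pair, and any payoff rule can be placed in the last term.

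## 4 Results for General Schedules

For our twins, $\Gamma_D$ vanishes unless $D$ is the full schedule. What other patterns are possible?

For experts with a common prior, $\Gamma_\emptyset=0$. Moreover, $\Gamma_D\in[0,1]$ is nondecreasing in $D$, because a menu can be extended to a larger schedule by inserting choices from singletons. Up to approximation, these are the only restrictions.

**Theorem 4.** *Let $g$ be a nondecreasing function from the subsets of $\{1,\dots,T\}$ to $[0,1]$ with $g(\emptyset)=0$, and let $\varepsilon\in(0,1)$. There are a finite outcome set and two experts with the same prior such that*

$$(1-\varepsilon)\,g(D)\le\Gamma_D(a,b)\le g(D)\qquad\text{for every schedule }D .$$

In particular, every upward-closed family of nonempty schedules is exactly the family of schedules that distinguish some pair of experts. Although information only accumulates, a later date need not substitute for an earlier one, and additional dates need not have diminishing returns. The outcome set here may depend on $T$ and $\varepsilon$. The proof is in Appendix B.

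## 5 Conclusion

CL's protocols consult the expert at every date, request long reports, and combine all of them in one payoff. In the senses made precise above, each feature is needed in the worst case, even to prevent lies with large consequences. The examples are specially constructed, and lighter protocols may work well for particular experts or particular decisions. A uniform guarantee for such protocols must restrict one or the other.

## A Proofs of Section 3

### A.1 Auxiliary Lemmas

A *chain* consists of finite sets $\mathcal Z_0=\{a,b\},\mathcal Z_1,\dots,\mathcal Z_{T+1}$, with $\mathcal Z_{T+1}\subseteq\mathcal X$, and Markov kernels $K_t$ from $\mathcal Z_t$ to $\mathcal Z_{t+1}$. Starting it at $Z_0=a$ or $Z_0=b$, and setting $X=Z_{T+1}$, defines two experts.

The chain is *forgetful* if, for each $t=1,\dots,T$, all rows of $K_{t-1}K_t$ equal one law $\nu_{t+1}$. Its *overlap* at date $t$ is

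$$\eta_t=\max_{z\ne w}K_t\big(z,\operatorname{supp}K_t(w,\cdot)\big).$$

**Lemma 1.** *The experts of a forgetful chain are twins, and $H^{T-1}$ has the same law for both.*

*Proof.* Let $D$ omit date $t$, and let $s<t<s'$ be the neighbors of $t$ in $D\cup\{0,T+1\}$. By the Markov property, the belief at $s'$ (or $X$, if $s'=T+1$) is a function of $Z_{s'}$, the same function for both experts. Since $s'\ge s+2$, the law of $Z_{s'}$ given $Z_0,\dots,Z_s$ is fixed. The belief at $s$ is therefore a constant common to both experts, and so are all earlier beliefs.

For the second claim, we show that for $i\le T-1$, $H^i$ is a common function of $(Z_{T+1-i},\dots,Z_{T+1})$. This is clear for $i=0$. Suppose it holds for some $i\le T-2$. At dates $t<T-i$, the conditional law of $H^i$ is a common constant. At dates $t\ge T-i$, it is a common function of $(Z_{T-i},\dots,Z_t)$. This completes the induction. Finally, $(Z_2,\dots,Z_{T+1})$ has the same law for both experts. ∎

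**Lemma 2.** *Suppose a chain and securities $S_z$, $z\in\mathcal Z_T$, satisfy $\mathbf E[S_z(X)-S_w(X)\mid Z_T=z]\ge\kappa\ge0$ whenever $z\ne w$. Then there are menus $M_a,M_b$ such that each expert prefers his own by at least $\kappa\prod_{t=0}^{T-1}(1-\eta_t)$.*

*Proof.* Put $M_T(w)=S_w$ and $M_t(w)=\{M_{t+1}(w'):K_t(w,w')>0\}$. Let $v_t(z,w)$ be the value of holding $M_t(w)$ at the end of date $t$ when $Z_t=z$. For $t<T$,

$$v_t(z,w)=\sum_{z'}K_t(z,z')\max_{w':K_t(w,w')>0}v_{t+1}(z',w').$$

Suppose that $v_{t+1}(z',z')-v_{t+1}(z',w')\ge\kappa'\ge0$ for all $z'\ne w'$. In $v_t(z,z)$, every maximum with positive weight is then attained at $w'=z'$. In $v_t(z,w)$, the maximum is never larger than $v_{t+1}(z',z')$, and it is smaller by at least $\kappa'$ when $K_t(w,z')=0$. Hence $v_t(z,z)-v_t(z,w)\ge(1-\eta_t)\kappa'$ for $z\ne w$. Induct backward, and take $M_a=M_0(a)$ and $M_b=M_0(b)$. ∎

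We next measure how much a brief message can reveal. Fix a forgetful chain, a date $t\in\{1,\dots,T\}$ and an integer $L\ge0$. Draw $Z_t$ from $K_{t-1}(z,\cdot)$ and $Z_{t+1}$ from $K_t(Z_t,\cdot)$. Let $W$ take at most $2^L$ values and be independent of $Z_{t+1}$ given $Z_t$. Define

$$e_t(L)=\sup_{z,W}\ \mathbf E\,d_{TV}\big(\operatorname{law}(Z_{t+1}\mid W),\,\nu_{t+1}\big),$$

where $d_{TV}$ is total variation distance. Note that $e_t(0)=0$.

Our chains are built from codes. A *$(k,\eta)$-code* consists of a finite field $F$, a finite set $\mathcal U$ with $|\mathcal U|\ge k\ge1$, and vectors $(\alpha_u,\beta_u)\in F^r\times F^d$ for $u\in\mathcal U$. For $z=(v,y)\in F^r\times F^d$, write $z(u)=\alpha_u\cdot v+\beta_u\cdot y$. We require:

- **(C1)** For any $k$ distinct indices $u$, the vectors $\alpha_u$ are linearly independent.
- **(C2)** If $z\ne0$, then $z(u)=0$ for at most $\eta|\mathcal U|$ indices $u$.

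Take one code for each date $t=1,\dots,T$. Put $\mathcal Y_1=\{a,b\}$ and $\mathcal Y_{t+1}=\mathcal U_t\times F_t$, and assume that

$$|\mathcal Y_t|\le|F_t|^{d_t}\qquad(t=1,\dots,T). \tag{2}$$

Identify $\mathcal Y_t$ with a subset of $F_t^{d_t}$. Let the *pads* $R_t\in F_t^{r_t}$ and the points $U_t\in\mathcal U_t$ be independent and uniform. The *coded chain* is

$$Y_1=Z_0,\qquad Z_t=(R_t,Y_t),\qquad Y_{t+1}=(U_t,Z_t(U_t)),\qquad X=Y_{T+1}.$$

**Lemma 3.** *A coded chain is forgetful and has $\eta_0=0$. If it uses a $(k,\eta)$-code at date $t$, then $\eta_t\le\eta$ and $e_t(L)\le\sqrt{L/k}$.*

*Proof.* Fix $Z_{t-1}$. By (C1), any $k$ of the values $Z_t(u)$ are independent and uniform, whatever $Y_t$ is. In particular, $Y_{t+1}$ is uniform, so the chain is forgetful.

We have $\eta_0=0$ because $Z_1$ contains $Z_0$. For $t\ge1$, a successor of $z$ is a possible successor of $w$ only if $z(U_t)=w(U_t)$. Thus (C2) gives $\eta_t\le\eta$.

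Let $I$ denote mutual information, in nats. For distinct $u_1,\dots,u_k$, independence gives

$$\sum_{i=1}^k I\big(W;Z_t(u_i)\big)\le I\big(W;Z_t(u_1),\dots,Z_t(u_k)\big)\le L\ln2 .$$

Average over all sets of $k$ indices. Since $U_t$ is independent of $(W,Z_t)$,

$$I(W;Y_{t+1})=\frac1{|\mathcal U_t|}\sum_u I\big(W;Z_t(u)\big)\le\frac{L\ln2}{k}.$$

Appending an independent pad leaves this quantity unchanged. Pinsker's inequality, $d_{TV}\le\sqrt{\mathrm{KL}/2}$, and Jensen's inequality now give $e_t(L)\le\sqrt{L\ln2/(2k)}\le\sqrt{L/k}$. ∎

Fix a protocol and integers $L_1,\dots,L_T\ge0$. Call an interim date $t$ *quiet* if the expert is not consulted or sends fewer than $L_t$ bits. When $L_t=0$, only the first case occurs, and messages need not be strings. Let $\tau$ be the first quiet date, with $\tau=\infty$ if there is none.

**Lemma 4 (Impersonation).** *In a forgetful chain, for every strategy $\sigma$ of $a$ there is a strategy $\sigma'$ of $b$, with the same law of the opening message, such that*

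$$\mathbf E_{b,\sigma'}[f]\ \ge\ \mathbf E_{a,\sigma}[f]-\mathbf P_{a,\sigma}(\tau=\infty)-\sum_{t=1}^Te_t(L_t)$$

*for every measurable function $f(\omega,m_0,\dots,m_T,X)$ with values in $[0,1]$. The same holds with $a$ and $b$ exchanged.*

*Proof.* By perfect recall, we may describe $\sigma$ by kernels that draw each message given the signals, questions and messages seen so far.

*Step 1: filling in a signal.* Consider expert $a$ playing $\sigma$, and let

$$G_t=(\omega,Z_0,\dots,Z_{t-1},m_0,\dots,m_{t-1}).$$

This determines the questions through date $t$ and the event $\{\tau\ge t\}$. Given $G_t$, the signal $Z_t$ is drawn from $K_{t-1}(Z_{t-1},\cdot)$. Then $m_t$ is drawn from $\sigma$ (or is blank), and $Z_{t+1}$ is drawn from $K_t(Z_t,\cdot)$.

For each of the finitely many quiet values of $m_t$, let $Q_t$ be the law of $Z_t$ given $(G_t,m_t,Z_{t+1})$, computed by Bayes' rule. Set it to a fixed law when the denominator is zero. By the preceding description, $Q_t$ depends on $\omega$ only through the questions asked, so the expert can compute it.

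*Step 2: the strategy.* Expert $b$ privately simulates an independent chain started at $a$, and plays $\sigma$ on the simulated signals through date $\tau$. Suppose $\tau=t<T$. At date $t+1$, he replaces the simulated $Z_t$ by a draw from $Q_t$, evaluated at the simulated past and his real signal $Z_{t+1}$. He then continues with $\sigma$, using this revised past and his real signals from date $t+1$ on.

*Step 3: comparison.* On $\{\tau=t\}$, the pair $(G_t,m_t)$ has the same sub-probability law for both experts, if we use simulated signals in the case of $b$. Given this pair, $a$'s next signal has some law $\lambda$. The real next signal of $b$ has law $\nu_{t+1}$, because it is independent of the play so far.

Given $(G_t,m_t,Z_{t+1})$, the rest of the play has the same law for both experts: $Z_t$ comes from $Q_t$, later signals come from the kernels, and later messages come from $\sigma$. If $t=T$, then $f$ is already determined. Therefore

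$$\mathbf E_{a,\sigma}[f\mathbf 1_{\tau=t}]-\mathbf E_{b,\sigma'}[f\mathbf 1_{\tau=t}]\le\mathbf E_{a,\sigma}\big[\mathbf 1_{\tau=t}\,d_{TV}(\lambda,\nu_{t+1})\big].$$

To bound the right side, condition on $G_t$ with $\tau\ge t$. If the expert is not consulted, then $\lambda=\nu_{t+1}$. If he is consulted, let $W=m_t$ when $m_t$ has fewer than $L_t$ bits, and $W=*$ otherwise. Then $W$ takes at most $2^{L_t}$ values, so the right side is at most $e_t(L_t)$. Sum over $t$, and use $0\le f\le1$ on $\{\tau=\infty\}$. ∎

### A.2 Proof of Theorem 1

**Part (i), $n>256$.** Let $q$ be the largest power of two not exceeding $\sqrt n$, so that $q\ge16$ and $q>\sqrt n/2$. At date $t$, use the field $F_t$ of size

$$q_t=q\cdot4^{\lfloor\log_2(T+1-t)\rfloor},$$

with $\mathcal U_t=F_t$, $\alpha_u=1$ and $\beta_u=(u,u^2,u^3)$. A nonzero polynomial of degree at most three has at most three roots, so this is a $(1,3/q_t)$-code.

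Condition (2) is clear for $t=1$. For $t\ge2$ it holds because $q_{t-1}^2\le16q_t^2\le q_t^3$. The outcome takes $q^2\le n$ values. Moreover,

$$\sum_{t=1}^T\eta_t\le\frac3q\sum_{i\ge0}2^i4^{-i}=\frac6q. \tag{3}$$

By Lemmas 1 and 3, the experts are twins. Let $S_z$ be the indicator of $\operatorname{supp}K_T(z,\cdot)$. Lemma 2 applies with $\kappa=1-\eta_T$. Each expert prefers his own menu by at least

$$\prod_{t=1}^T(1-\eta_t)\ge1-6/q\ge1-12/\sqrt n\ge\gamma_n .$$

**Part (i), $n\le256$.** We use only two outcomes, 0 and 1. Run the preceding construction with $q=16$ and $T-1$ codes, which produces $Y_T$. (If $T=1$, simply put $Y_1=Z_0$.) Label the possible values of $Y_T$ by distinct integers in $\{1,\dots,256\}$. Let $R_T$ be an independent uniform sign, and put

$$Z_T=(R_T,Y_T),\qquad \mathbf P(X=1\mid Z_T)=\frac12+\frac{R_TY_T}{512}.$$

The argument of Lemma 3 applies unchanged at dates $t<T$. Given $Z_{T-1}$, the outcome is uniform. So the chain is forgetful and its experts are twins.

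Let $\pi_z=\mathbf P(X=1\mid Z_T=z)$ and $S_z(x)=1-(x-\pi_z)^2$. For $z\ne w$,

$$\mathbf E[S_z(X)-S_w(X)\mid Z_T=z]=(\pi_z-\pi_w)^2\ge512^{-2}.$$

Lemma 2 and (3) give a preference of at least $(1-6/16)\,512^{-2}>10^{-6}=\gamma_n$.

In both cases, each signal takes at most $(qT^2)^4\le\max\{n,256\}^2T^8$ values.

**Part (ii).** Fix menus $M,M'$. In two independent worlds, with outcomes $X$ and $X'$, let $a$ exercise $M$ optimally and let $b$ exercise $M'$ optimally, both with pure strategies. Let $M_t,M'_t$ be their holdings at the end of date $t$, and write $S=M_T$ and $S'=M'_T$. Let $\mathcal G_t$ be generated by both experts' signals through date $t$.

Let $v_t$ be the value of $M'_t$ to $a$, given his own signals through date $t$. Likewise, let $v'_t$ be the value of $M_t$ to $b$.

For $t<T$, let $A$ be the largest value to $a$, at date $t+1$, of an element of $M'_t$, and define $A'$ symmetrically. Then $0\le v_{t+1}\le A$ and $0\le v'_{t+1}\le A'$. Given $\mathcal G_t$, the variables $A$ and $A'$ are independent, with means $v_t$ and $v'_t$. Hence $v_tv'_t$ is a supermartingale. Also, $v_Tv'_T=\mathbf E[S'(X)S(X')\mid\mathcal G_T]$. It follows that

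$$V_a(M')V_b(M)\ge\mathbf E[S'(X)S(X')]\ge\mathbf E[S(X)S'(X')\mathbf 1_{X=X'}]=\sum_xw(x)w'(x),$$

where $w(x)=\mathbf E[S(X)\mathbf 1_{X=x}]$ and $w'(x)=\mathbf E[S'(X')\mathbf 1_{X'=x}]$.

Put $v=(V_a(M)+V_b(M'))/2$, and let $\pi$ be the common prior. Since $w,w'\le\pi$,

$$\sum_x\min\{w(x),w'(x)\}\ge\sum_x\big(w(x)+w'(x)-\pi(x)\big)=2v-1 .$$

By the Cauchy–Schwarz inequality, $\sum_xw(x)w'(x)\ge((2v-1)^+)^2/n$. The inequality of arithmetic and geometric means then gives $(V_a(M')+V_b(M))/2\ge(2v-1)^+/\sqrt n$.

The expression in (1) is therefore at most $v-(2v-1)^+/\sqrt n$. For $n\ge4$ this is nondecreasing in $v\le1$, and hence at most $1-1/\sqrt n$. ∎

### A.3 Proof of Theorem 2

Both parts hold for every forgetful chain, and so for the twins just constructed.

**Part (i).** Apply Lemma 4 with all $L_t=0$ and with $f$ equal to the payoff. By opening with $m_a$, expert $b$ can earn $a$'s prescribed payoff less at most $\mathbf P_{a,\sigma_a}(\tau=\infty)$. The symmetric statement holds for $a$. Adding the two inequalities gives $\ell_a+\ell_b\le2\rho$.

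**Part (ii).** Let $p_{T+1}(x)=x$, and let $p_t(z)$ be the law of $p_{t+1}(Z_{t+1})$ given $Z_t=z$. For $t\le T$, let $C_t$ be the convex hull of $\{p_t(z):z\in\mathcal Z_t\}$. All these trees are finite, so the expectations below are finite sums.

For a function $h$ of the reports from date $t$ on and of the outcome, let $h_r$ denote $h$ with its first argument fixed at $r$. Let $\bar h(p)$ be the expectation of $h$ under truthful reporting from the date-$t$ belief $p$. Thus $\bar h(p)=\int\overline{h_p}\,dp$, and $\bar h=h$ when $t=T+1$.

Let $\mathcal H_t$ be the linear span of the functions obtained from $\Pi$ by fixing the reports before date $t$. Let $\mathcal S_t$ consist of the members of $\mathcal H_t$ that are sums of functions each omitting an argument. Then

$$h\in\mathcal S_t\quad\Longrightarrow\quad h_r-h_{r'}\in\mathcal S_{t+1}, \tag{4}$$

because the terms that omit the first argument cancel.

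*Step 1: an envelope formula.* Let $t\le T$ and $r,p\in C_t$, and put $r(s)=(1-s)r+sp$. We claim that every $h\in\mathcal H_t$ satisfies

$$\bar h(p)-\bar h(r)=\int_0^1\left[\int\overline{h_{r(s)}}\,d(p-r)\right]ds. \tag{5}$$

By linearity, it suffices to consider an $h$ obtained from $\Pi$ by fixing earlier reports. Weak strategyproofness gives

$$\bar h(r(s))=\max_{s'\in[0,1]}\int\overline{h_{r(s')}}\,dr(s),$$

with the maximum attained at $s'=s$. This is a maximum of affine functions of $s$ with slopes in $[-1,1]$. It is therefore Lipschitz, and its derivative is almost everywhere the bracket in (5). This proves the claim.

*Step 2: induction.* We show, for $t=T+1,\dots,1$, that

$$\text{for every }h\in\mathcal S_t,\text{ the map }p\mapsto\int\bar h\,dp\text{ is constant on }C_{t-1}. \tag{6}$$

For $t=T+1$, the function $h$ is constant. Suppose (6) holds at $t+1$. Take $h\in\mathcal S_t$ and fix $r\in C_t$. By (4) and the induction hypothesis, the bracket in (5) equals $\int\overline{h_r}\,d(p-r)$ for every $s$. Hence $\bar h(p)=\int\overline{h_r}\,dp$ for all $p\in C_t$. Consequently,

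$$\int\bar h\,dp_{t-1}(z)=\mathbf E\big[\overline{h_r}(p_{t+1}(Z_{t+1}))\mid Z_{t-1}=z\big].$$

The chain is forgetful, so the right side does not depend on $z$. This proves (6).

*Step 3: conclusion.* If $\Pi$ is separated, then $h=\Pi_{p_0(a)}-\Pi_{p_0(b)}$ belongs to $\mathcal S_1$ by (4). The twins' losses from exchanging their initial reports add up to

$$\int\bar h\,dp_0(a)-\int\bar h\,dp_0(b),$$

which is zero by (6). Both losses are nonnegative, so both vanish. ∎

### A.4 Proof of Theorem 3

We use a standard random coding argument of Gilbert–Varshamov type.

**Lemma 5.** *For all integers $s\ge2$ and $k\ge1$, there is a $(k,1/s)$-code with $|F|=2^{16s}$, $|\mathcal U|=8sk$ and $r=d=2k$.*

*Proof.* Write $q=|F|$, and draw the vectors $(\alpha_u,\beta_u)$ independently and uniformly. There are $2^{8sk}$ sets of indices.

A given set of $k$ vectors $\alpha_u$ is linearly dependent with probability at most $q^kq^{-2k}$. So (C1) fails with probability at most $2^{8sk}q^{-k}=2^{-8sk}$.

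For a fixed $z\ne0$, the values $z(u)$ are independent and uniform. They include at least $8k$ zeros with probability at most $2^{8sk}q^{-8k}$. There are fewer than $q^{4k}$ such vectors $z$, so (C2) fails with probability at most $2^{-56sk}$. The two failure probabilities sum to less than one. ∎

**Part (i).** Let $s=\lceil2/\varepsilon\rceil$ and $c=1/(8s^32^{16s})$. For $t=1,\dots,T$, put

$$s_t=2^{T-t}s,\qquad L_t=\exp_{T-t}(\lfloor cn\rfloor),\qquad k_t=s_t^2L_t,$$

and use the $(k_t,1/s_t)$-code of Lemma 5 at date $t$.

Condition (2) is clear for $t=1$. For $t\ge2$, we have $s_{t-1}=2s_t$ and $L_{t-1}=2^{L_t}$. Hence

$$\log_2|\mathcal Y_t|=6+3\log_2s_t+L_t+32s_t\le39\,s_tL_t\le32\,s_t^3L_t=\log_2|F_t|^{d_t}.$$

The outcome takes $8s^32^{16s}\lfloor cn\rfloor\le n$ values.

By Lemma 3, both $\eta_t$ and $e_t(L_t)$ are at most $1/s_t$, and $\sum_t1/s_t\le2/s\le\varepsilon$. The experts are twins by Lemma 1. Lemma 2, with $S_z$ the indicator of $\operatorname{supp}K_T(z,\cdot)$, gives $\Gamma\ge1-\varepsilon$. Applying Lemma 4 in both directions gives $\ell_a+\ell_b\le2\rho+2\varepsilon$.

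**Part (ii).** Choose $M,M'$ that come within $\varepsilon/2$ of the supremum in (1), and let $h=\lceil\log_2(2/\varepsilon)\rceil$. Round every payoff in these menus down to the grid $\{0,2^{-h},\dots,1-2^{-h}\}$. Every value falls by an amount in $[0,\varepsilon/2]$, so the expression in (1) remains at least $\Gamma-\varepsilon$.

There are $2^{nh}$ securities on this grid. By induction, there are at most $\exp_{j+1}(nh)$ menus of order $j$ built from them, and each can be named with $\exp_j(nh)$ bits.

Let the expert choose one of the two rounded menus at date 0 and name his selection at each later date. Invalid names are read as a default selection. The selection at date $T-j$ is a menu of order $j$, so the message lengths are as stated. Prescribe the rounded $M$ to $a$ and the rounded $M'$ to $b$, each exercised optimally. The incentive is at least $\Gamma-\varepsilon$. ∎

## B Proof of Theorem 4

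**Step 1: construction.** For each nonempty $A=\{t_1<\dots<t_k\}\subseteq\{1,\dots,T\}$, take the first construction of Appendix A.2 with $k$ codes, where $q\ge\max\{16,6/\varepsilon\}$ is a power of two. Call it *component $A$*, and call its initial state $Y_1\in\{a,b\}$ its *label*. Given their labels, the components are independent. The outcome $X$ is the list of their outcomes.

The expert learns all labels at date 1. In component $A$, he learns the pad $R_i$ at date $t_i$, and he learns $Y_{i+1}$ at date $t_i+1$.

For expert $a$, every label is $a$. For expert $b$, draw $\theta$ uniformly from $(0,1]$, and give component $A$ the label $b$ if $\theta\le g(A)$ and the label $a$ otherwise. The labels are known before any choice within a menu is made. Hence $V_b^D(M)$ is the average, over $\theta$, of the values of $M$ with the labels held fixed.

**Step 2: upper bound.** We first show that the $D$-tree of component $A$ does not depend on its label when $A\not\subseteq D$. Pick $t_i\in A\setminus D$, and let $s<t_i<s'$ be its neighbors in $D\cup\{0,T+1\}$.

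By date $s'$, the variable $Y_{i+1}$ is known. The belief at $s'$ (or the outcome, if $s'=T+1$) is therefore a function of $(Y_{i+1},R_{i+1},Y_{i+2},\dots)$, and this function does not depend on the label. At date $s$, neither $R_i$ nor any later variable has been released. Given the information at $s$, the variable $Y_{i+1}$ is thus uniform, and the later variables follow fixed kernels. So the belief at $s$ is a constant that does not depend on the label, and the same is true of the $D$-tree.

With fixed labels, the components are independent. The last belief on schedule $D$ is then the product of the components' last beliefs. By backward induction, each earlier belief is a fixed function of the components' beliefs at that date. In particular, the overall $D$-tree is a fixed function of the components' $D$-trees.

Now suppose $\theta>g(D)$. Every component $A$ with label $b$ has $g(A)>g(D)$, so $A\not\subseteq D$ by monotonicity. The $D$-tree with these labels is therefore that of expert $a$. It follows that

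$$|V_a^D(M)-V_b^D(M)|\le\mathbf P(\theta\le g(D))=g(D)$$

for every $M$, and so $\Gamma_D\le g(D)$. Taking $D=\emptyset$ shows that the priors agree.

**Step 3: lower bound.** Let $D=\{t_1<\dots<t_k\}$ be nonempty. At date $t_i$, the expert knows exactly the first $i$ signals of component $D$. Given the labels, the other components are irrelevant to its outcome.

Use the two menus that Lemma 2 provides for component $D$, with securities that depend only on its outcome. If the experts' labels on this component always differed, (3) would make the expression in (1) at least $1-6/q\ge1-\varepsilon$. The labels differ with probability $g(D)$, and otherwise both equal $a$. Each difference $V_a^D(M)-V_b^D(M)$ is therefore multiplied by $g(D)$, which gives $\Gamma_D\ge(1-\varepsilon)g(D)$. ∎
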